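# THE LIMIT AND THE LARGE DEVIATIONS OF THE EMPIRICAL DISCREPANCY OVER MONOTONE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**0. Introduction.** Let $X_1,X_2,\dots$ be independent observations with law $\mu$ on a measurable space $(E,\mathscr B)$, and let $\mathscr M$ be a nonempty class of measurable functions from $E$ to $[0,1]$. Put $S_n(f)=n^{-1}\sum_{i\le n}f(X_i)$ and

$$D_n^+=\sup_{f\in\mathscr M}\Big(S_n(f)-\int f\,d\mu\Big),\qquad D_n=\sup_{f\in\mathscr M}\Big|S_n(f)-\int f\,d\mu\Big|.$$

For the monotone functions on Euclidean space $E_k$, Theorem 2 of DeHardt (1971) asserts that

$$(*)\qquad D_n\to0\quad\text{a.s.}$$

exactly when the continuous part of $\mu$ vanishes on strictly monotone graphs. For $k\ge3$ the condition must also be imposed on all marginals of $\mu$. That form of the theorem is due to Wright (1981); see Schumacher, Schwarzenberger and Veselić (2017, Theorem 5.3).

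Here the discrepancy is described for every $\mu$, whether or not $(*)$ holds.

- For DeHardt's class, $D_n$ converges a.s. to the supremum of the masses that the multilinear copula of $\mu$ gives to monotone graphs (Theorem 5). The limit is also found for the non-increasing functions of any measurable preorder (Theorem 2). Both results remain true for stationary ergodic observations.
- For independent observations, $D_n^+$ and $D_n$ satisfy a large deviation principle for every $\mathscr M$ for which they are measurable (Theorem 1).
- For independent observations and the non-increasing functions of one preorder, the rate function of $D_n^+$ is computed on both sides of the limit (Theorem 3). Under a differentiability condition, $D_n^+$ centered at its mean is asymptotically normal (Theorem 4).
- The geometric criterion for $(*)$ is extended from the coordinate orders to the order of any closed convex cone in $E_k$ (Theorem 6).

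Steele (1978) showed by subadditivity that the discrepancy of independent observations has a constant limit. Talagrand (1987) decided when the limit is zero, in terms of sets whose samples are almost surely shattered. The mass of such sets is related to combinatorial entropy in Vapnik (1998, Chapter 3). The large deviation results of Sethuraman (1964) and Wu (1994) concern classes that satisfy $(*)$. Dubach (2024) has a law of large numbers and large deviation estimates for a related planar statistic, the longest monotone subsequence of the sample.

**1. Large deviations for general $\mathscr M$ and $\mu$.** In this section the observations are independent with law $\mu$. Only $D_n^+$ need be treated, since it becomes $D_n$ when the functions $1-f$ are added to $\mathscr M$. Put $h_0=0$ and

$$h_n(x_1,\dots,x_n)=\sup_{f\in\mathscr M}\sum_{i\le n}\Big(f(x_i)-\int f\,d\mu\Big),$$

and assume that each $h_n$ is measurable. These functions are symmetric and satisfy $h_{m+n}(x,y)\le h_m(x)+h_n(y)$. Adding or changing one argument alters the value by at most $1$. Hence for every probability $\nu$ the limit

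$$\Phi(\nu)=\lim_n n^{-1}\int h_n\,d\nu^n=\inf_n n^{-1}\int h_n\,d\nu^n$$

exists. Replacing $\nu$ by $\nu'$ in one coordinate at a time gives

$$|\Phi(\nu)-\Phi(\nu')|\le\sup_A|\nu(A)-\nu'(A)|.\tag{1}$$

Write $\mu_n$ for the empirical measure. Let $H(\nu)=\int\log(d\nu/d\mu)\,d\nu$, with $H(\nu)=\infty$ unless $\nu\ll\mu$. Give the probabilities on $E$ the topology and the $\sigma$-field generated by the integrals of bounded measurable functions. Two published results will be used.

*Sanov's theorem* (de Acosta (1994)). The sets $\{H\le M\}$ are compact. For measurable sets of probabilities, $\liminf n^{-1}\log P[\mu_n\in O]\ge-\inf_OH$ if $O$ is open, and $\limsup n^{-1}\log P[\mu_n\in C]\le-\inf_CH$ if $C$ is closed.

*The minimax theorem* (Fan (1953)). Let $C$ be convex and let $Q$ be compact and convex. If a real function $F$ on $C\times Q$ is convex in its first argument, and affine and continuous in its second, then $\inf_C\sup_QF=\sup_Q\inf_CF$.

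Call a measurable $g:E\to[-1,1]$ a *minorant* if $\sum_{i\le n}g(x_i)\le h_n(x)$ for $\mu^n$-almost all $x$ and every $n$. Equivalently, $S_n(g)\le D_n^+$ a.s. for every $n$.

**LEMMA 1.** *If $\nu\ll\mu$, then $\Phi(\nu)$ is the supremum of $\int g\,d\nu$ over all minorants $g$.*

PROOF. Integration shows that $\int g\,d\nu\le\Phi(\nu)$ for every minorant. For the converse we may assume that $\nu$ is equivalent to $\mu$. Otherwise apply that case to $(1-\delta)\nu+\delta\mu$ and let $\delta\to0$, using (1).

For $n\ge0$ and $i\ge1$ define

$$d_{n,i}(x_1,\dots,x_i)=\int\big[h_{n+i}(x_1,\dots,x_i,y)-h_{n+i-1}(x_1,\dots,x_{i-1},y)\big]\,\nu^n(dy),$$

and put $g_n=d_{n,1}$. The sum over $i$ telescopes, so subadditivity gives

$$\sum_{i\le m}d_{n,i}(x_1,\dots,x_i)\le h_m(x_1,\dots,x_m).\tag{2}$$

Fix $i\ge2$ and $x_i$, and put $N=n+i-1$. The function $\Delta(z)=h_{N+1}(z,x_i)-h_N(z)$ is symmetric and bounded by $1$. Under $\nu^N$ its mean is $g_N(x_i)$, and its conditional mean given the first $i-1$ coordinates is $d_{n,i}(\cdot,x_i)$.

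Take $\lfloor N/(i-1)\rfloor$ disjoint blocks of $i-1$ coordinates. The centered conditional means of $\Delta$ given these blocks have equal norms, and they are projections of $\Delta$ on mutually orthogonal subspaces. By Bessel's inequality each has squared norm at most $1/\lfloor N/(i-1)\rfloor$. Thus

$$d_{n,i}(x_1,\dots,x_i)-g_{n+i-1}(x_i)\to0\quad\text{in }L^2(\nu^i)\text{ as }n\to\infty.$$

Let $\bar g_r=r^{-1}\sum_{n<r}g_n$. Averaging (2) over $n<r$ gives $\sum_{i\le m}\bar g_r(x_i)\le h_m(x)$, up to an error that tends to $0$ in $L^2(\nu^m)$. Hence any weak subsequential limit $g$ of $\bar g_r$ in $L^2(\nu)$ is a minorant. Since $\int\bar g_r\,d\nu=r^{-1}\int h_r\,d\nu^r$, it satisfies $\int g\,d\nu=\Phi(\nu)$. ∎

Lemma 1 is modeled on Kingman's (1968) decomposition of subadditive processes. The next proof uses Hoeffding's (1963) bound for $U$-statistics in the manner of Eichelsbacher and Schmock (2002).

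**LEMMA 2.** *Let $\nu\ll\mu$ and $\varepsilon,M>0$. There is a measurable open set $O$ containing $\nu$ such that*

$$\limsup n^{-1}\log P\big[\mu_n\in O,\ |D_n^+-\Phi(\nu)|>\varepsilon\big]\le-M.$$

PROOF. Choose a minorant $g$ with $\int g\,d\nu>\Phi(\nu)-\varepsilon$. Choose $m$ such that $h=h_m/m$ satisfies $\int h\,d\nu^m<\Phi(\nu)+\varepsilon/4$, and then $\theta$ with $\theta\varepsilon/4-\log2\ge mM$. Approximate $h$ in $L^1(\mu^m+\nu^m)$ by a finite linear combination $h'$ of indicators of measurable rectangles, with $|h'|\le1$. If the approximation is close enough, $w=|h-h'|$ satisfies

$$\int e^{\theta w}\,d\mu^m\le2,\qquad\int w\,d\nu^m<\varepsilon/4.\tag{3}$$

The set

$$O=\Big\{\lambda:\int g\,d\lambda>\Phi(\nu)-\varepsilon,\ \int h'\,d\lambda^m<\Phi(\nu)+\varepsilon/2\Big\}$$

is measurable and open, and it contains $\nu$. On $[\mu_n\in O]$ we have $D_n^+\ge S_n(g)>\Phi(\nu)-\varepsilon$ a.s.

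Let $\mathrm{Av}_n$ denote the average over all $m$-tuples of the first $n$ observations with distinct indices. A supremum of averages is at most the average of the suprema, so

$$D_n^+\le\mathrm{Av}_n(h)\le\mathrm{Av}_n(h')+\mathrm{Av}_n(w).$$

Also $|\mathrm{Av}_n(h')-\int h'\,d\mu_n^m|\le m^2/n$. For large $n$ the event in the lemma therefore implies, almost surely, that $\mathrm{Av}_n(w)\ge\varepsilon/4$.

Now $\mathrm{Av}_n(w)$ is an average, over permutations of the sample, of means of $r=\lfloor n/m\rfloor$ independent terms. Jensen's inequality and (3) give $\mathbb E\exp(\theta r\,\mathrm{Av}_n(w))\le2^r$. By Markov's inequality, $P[\mathrm{Av}_n(w)\ge\varepsilon/4]\le e^{-rmM}$. ∎

**THEOREM 1.** *Let the observations be independent with law $\mu$, and let the $h_n$ be measurable. Put*

$$I(x)=\inf\{H(\nu):\Phi(\nu)=x\}.$$

*Then $I$ has compact level sets and vanishes only at $\Phi(\mu)$. It is non-increasing to the left of that point and non-decreasing to the right. For open $G$ and closed $F$ in the real line,*

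$$\liminf n^{-1}\log P[D_n^+\in G]\ge-\inf_GI,\qquad\limsup n^{-1}\log P[D_n^+\in F]\le-\inf_FI.$$

PROOF. We first show that $\Phi$ is continuous on $\{H\le M\}$. It is lower semicontinuous there by Lemma 1. Given $m$ and $\theta>0$, choose $h'$ satisfying the first inequality of (3). For $H(\nu)\le M$ the entropy inequality gives

$$\theta\int w\,d\nu^m\le mH(\nu)+\log\int e^{\theta w}d\mu^m\le mM+\log2.$$

As $\theta$ is arbitrary, $\nu\mapsto\int h_m\,d\nu^m$ is a uniform limit of continuous functions on $\{H\le M\}$. Hence the infimum $\Phi$ is upper semicontinuous there.

It follows that $\{I\le M\}=\bigcap_{M'>M}\Phi(\{H\le M'\})$ is compact. By (1) and Pinsker's inequality, $I(x)\ge2(x-\Phi(\mu))^2$. Along the segment from $\mu$ to $\nu$, the function $\Phi$ is continuous and $H\le H(\nu)$. This proves the monotonicity.

Suppose $\Phi(\nu)\in G$ and $H(\nu)<M<\infty$. Apply Lemma 2 with $[\Phi(\nu)-\varepsilon,\Phi(\nu)+\varepsilon]\subset G$. Sanov's theorem gives $P[\mu_n\in O]\ge e^{-nH(\nu)-o(n)}$, and the exceptional event of the lemma is exponentially smaller. This proves the lower bound.

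Finally let $0<M<\inf_FI$. For each $\nu$ with $H(\nu)\le M$, apply Lemma 2 with $\varepsilon$ smaller than the distance from $\Phi(\nu)$ to $F$. Finitely many of the resulting sets cover $\{H\le M\}$; let $O$ be their union. Then $P[\mu_n\in O,\ D_n^+\in F]$ and $P[\mu_n\notin O]$ are both at most $e^{-nM+o(n)}$. This proves the upper bound. ∎

**LEMMA 3.** *Let $\mathscr G$ be a convex set of minorants, weak\* compact in $L^\infty(\mu)$, such that $\Phi(\nu)=\sup_{g\in\mathscr G}\int g\,d\nu$ for all $\nu\ll\mu$. If $x\le\Phi(\mu)$, then*

$$I(x)=\sup_{\theta\ge0,\ g\in\mathscr G}\Big(-\theta x-\log\int e^{-\theta g}\,d\mu\Big),$$

*and $P[D_n^+\le x]\le e^{-nI(x)}$ for every $n$.*

PROOF. By Theorem 1, $J(x)=\inf\{H(\nu):\Phi(\nu)\le x\}$ equals $I(\min(x,\Phi(\mu)))$, so it is non-increasing and lower semicontinuous. It is convex because $H$ and $\Phi$ are convex on $\{H<\infty\}$. Legendre duality gives

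$$J(x)=\sup_{\theta\ge0}\Big(-\theta x+\inf_\nu\,[H(\nu)+\theta\Phi(\nu)]\Big).$$

By the minimax theorem, the infimum over $\{H<\infty\}$ can be exchanged with the supremum over $\mathscr G$. The formula then follows from the Gibbs identity $\inf_\nu[H(\nu)+\theta\int g\,d\nu]=-\log\int e^{-\theta g}d\mu$. The last assertion is Chernoff's bound for $P[S_n(g)\le x]$, optimized over $g$. ∎

**2. The limit and the rate function for classes of monotone functions.** A *measurable preorder* is a reflexive and transitive relation $\preceq$ on $E$ whose graph $R=\{(x,y):x\preceq y\}$ belongs to $\mathscr B\otimes\mathscr B$. Except in Theorem 5, $\mathscr M$ is now the class of all measurable non-increasing functions from $E$ to $[0,1]$. Write $\downarrow y=\{x:x\preceq y\}$. For $t\ge0$,

$$\sup_{f\in\mathscr M}\Big(\sum_{i\le n}f(x_i)-t\int f\,d\mu\Big)=\max_{T\subset\{1,\dots,n\}}\Big(|T|-t\mu\big(\textstyle\bigcup_{i\in T}\downarrow x_i\big)\Big).\tag{4}$$

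Indeed, the indicator of each such union belongs to $\mathscr M$. Conversely, each level set $\{f>c\}$ contains $\downarrow x_i$ whenever it contains $x_i$, and one integrates over $c$. By (4) and Fubini's theorem the $h_n$ are measurable.

Define

$$e(A)=(\mu\times\mu)(R\cap(A\times A)),\qquad\alpha=\sup\{\mu(A):e(A)=0\}.$$

Thus $e(A)=0$ means that almost no two points of $A$ are comparable.

Call a pair $(u,v)$ of measurable functions into $[0,1]$ *admissible* if $u(y)\le v(x)$ for $\mu\times\mu$-almost all $(x,y)\in R$. A pair of sets is admissible if the pair of their indicators is. Let $\mathscr Q$ be the set of bounded measurable $q\ge0$ on $E\times E$ that vanish off $R$. Admissibility means that

$$\iint q(x,y)(v(x)-u(y))\,\mu(dx)\mu(dy)\ge0\quad\text{for all }q\in\mathscr Q.$$

The admissible pairs therefore form a convex weak\* compact set. For a finite measure $\nu\ll\mu$ and $s\ge0$ put

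$$\Psi(\nu)=\max_{(u,v)\text{ admissible}}\Big(\int u\,d\nu-\int v\,d\mu\Big),\qquad\varphi(s)=\Psi(s\mu).$$

If $(u,v)$ is admissible, so is every pair $(\{u>c\},\{v>c\})$. Integration over $c$ shows that the maximum is attained at a pair of sets. The function $\varphi$ is convex and non-decreasing, and $\varphi(s)-s$ is non-increasing.

The next lemma is a duality of the kind behind the theorems of Dilworth (1950) and Strassen (1965). Doležal and Hladký (2019) treat a similar duality for matchings in graph limits.

**LEMMA 4.** *Let $\nu\ll\mu$ be a finite measure. For $q\in\mathscr Q$ put $q_1(y)=\int q(x,y)\mu(dx)$ and $q_2(x)=\int q(x,y)\nu(dy)$. Then*

$$\inf_{q\in\mathscr Q}\Big(\int(1-q_1)^+d\nu+\int(q_2-1)^+d\mu\Big)=\Psi(\nu).$$

PROOF. The quantity in parentheses is the maximum, over all measurable $u,v$ with values in $[0,1]$, of

$$\int u(1-q_1)\,d\nu+\int v(q_2-1)\,d\mu=\int u\,d\nu-\int v\,d\mu+\iint q(x,y)(v(x)-u(y))\,\mu(dx)\nu(dy).$$

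Apply the minimax theorem. For fixed $(u,v)$, the infimum over $q$ is $-\infty$ unless $u(y)\le v(x)$ for $\mu\times\nu$-almost all $(x,y)\in R$. In that case it is $\int u\,d\nu-\int v\,d\mu$. Admissible pairs have this property. Any pair with this property becomes admissible, with the same integrals, on setting $u=0$ where $d\nu/d\mu=0$. ∎

Say that a random sequence $X_1,X_2,\dots$ *obeys the strong law for* a probability $\nu$ if $\mu_n(A)\to\nu(A)$ a.s. for each fixed $A\in\mathscr B$. Then $S_n(f)\to\int f\,d\nu$ a.s. for each bounded measurable $f$. Stationary ergodic sequences and pairwise independent sequences with marginal law $\nu$ are examples.

**LEMMA 5.** *If the observations obey the strong law for $\nu\ll\mu$, and $s\ge0$, then*

$$\sup_{f\in\mathscr M}\Big(sS_n(f)-\int f\,d\mu\Big)\to\Psi(s\nu)\quad\text{a.s.}$$

PROOF. Let $q\in\mathscr Q$ and $f\in\mathscr M$. Since $f(y)\le f(x)$ wherever $q(x,y)>0$,

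$$f(y)\le(1-q_1(y))^++\int f(x)q(x,y)\,\mu(dx).$$

Consequently

$$sS_n(f)-\int f\,d\mu\le sS_n\big((1-q_1)^+\big)+\int\big(sS_n(q(x,\cdot))-1\big)^+\mu(dx).$$

The right side does not depend on $f$. By Fubini's theorem, almost surely $S_n(q(x,\cdot))\to\int q(x,y)\nu(dy)$ for $\mu$-almost every $x$. Bounded convergence and Lemma 4, applied to $s\nu$ along a minimizing sequence of $q$'s, show that the upper limit is at most $\Psi(s\nu)$.

Now let $(u,v)$ be admissible. After setting $u=0$ on a $\mu$-null set, we have, for every $y$, that $u(y)\le v$ almost everywhere on $\downarrow y$. The function $f=\max_{i\le n}u(X_i)1_{\downarrow X_i}$ belongs to $\mathscr M$. It satisfies $f\le v$ almost everywhere, and $f(X_i)\ge u(X_i)$ for $i\le n$. Hence

$$\sup_{f\in\mathscr M}\Big(sS_n(f)-\int f\,d\mu\Big)\ge sS_n(u)-\int v\,d\mu.\tag{5}$$

For a pair attaining $\Psi(s\nu)$, the right side tends a.s. to $\Psi(s\nu)$. ∎

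**THEOREM 2.** *For any measurable preorder, and any observations that obey the strong law for $\mu$, both $D_n^+$ and $D_n$ converge a.s. to $\alpha$. Moreover $\alpha=\varphi(1)$.*

PROOF. By Lemma 5, $D_n^+\to\varphi(1)$. If $(U,V)$ is admissible, then $e(U\setminus V)=0$, so $\mu(U)-\mu(V)\le\alpha$. Thus $\varphi(1)\le\alpha$.

Conversely let $e(A)=0$. After removing a null set we have $\mu(A\cap\downarrow y)=0$ for all $y\in A$. Among the countable unions of sets $\downarrow y$ with $y\in A$, choose one, $V$, of largest measure; the union of a maximizing sequence will do. Then $\mu(A\cap V)=0$. By maximality, $\mu(\downarrow y\setminus V)=0$ for $y\in A$. By transitivity, $\downarrow y\subset V$ for $y\in V$. So $(A\cup V,V)$ is admissible, and $\varphi(1)\ge\mu(A)$.

Finally, $D_n$ is the larger of the statistics $D_n^+$ for $\preceq$ and for the reverse preorder. Reversal does not change $\alpha$. ∎

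For independent observations, the bare equivalence of $(*)$ with $\alpha=0$ also follows from Talagrand (1987). Theorem 2 adds the value of the limit and shows that dependence does not affect it. For general classes even $(*)$ can be lost on passing to ergodic observations (Nobel (1995)).

For $z,p\in[0,1]$ let

$$\ell(z,p)=z\log\frac zp+(1-z)\log\frac{1-z}{1-p},$$

with the usual conventions, and let $\ell(z,p)=\infty$ for $z>1$. Let $\Gamma$ be the closure of the set of points $(\mu(U),\mu(V))$ as $(U,V)$ ranges over the admissible pairs of sets.

**THEOREM 3.** *For any measurable preorder and independent observations with law $\mu$, the rate function of $D_n^+$ is*

$$I(x)=\inf_{(p,r)\in\Gamma}\ell(x+r,p)\qquad\text{for }x>\alpha,$$

$$I(x)=\int_0^\infty\big(\varphi(s)-(s-1)^+-x\big)^+\,\frac{ds}s\qquad\text{for }x\le\alpha.$$

*For $x\le\alpha$ the bound $P[D_n^+\le x]\le e^{-nI(x)}$ holds for every $n$.*

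PROOF. Lemma 5, applied to independent observations with law $\nu\ll\mu$, shows that $\Phi(\nu)=\Psi(\nu)$.

*Let $x>\alpha$.* Then $x+r>p$ on $\Gamma$. If $\nu\ll\mu$ and $\Phi(\nu)=x$, some admissible pair has $\nu(U)=x+\mu(V)$. Jensen's inequality gives $H(\nu)\ge\ell(\nu(U),\mu(U))$, so $I(x)$ is at least the stated infimum.

Conversely let $(p,r)\in\Gamma$ and $\ell(x+r,p)<\infty$. Then $0<p<1$. Take admissible pairs with $(\mu(U_j),\mu(V_j))\to(p,r)$. Let $\nu_j$ give mass $x+r$ to $U_j$ and have constant density on $U_j$ and on its complement. Then

$$\liminf\Phi(\nu_j)\ge x,\qquad H(\nu_j)\to\ell(x+r,p).$$

Since $I$ is lower semicontinuous and non-decreasing on $[\alpha,\infty)$, it follows that $I(x)\le\ell(x+r,p)$.

*Let $x\le\alpha$.* By (5), the functions $u-\int v\,d\mu$ with $(u,v)$ admissible are minorants, and they satisfy the hypotheses of Lemma 3. This gives the bound for every $n$. Using $-\log z=\max_{b>0}(\log b+1-bz)$, it also gives

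$$I(x)=\sup_{\theta\ge0,\ b>0}\big(-\theta x+\log b+1-b+W(\theta,b)\big),\tag{6}$$

where

$$W(\theta,b)=\sup_{(u,v)\text{ admissible}}\Big(b\int(1-e^{-\theta u})\,d\mu-\theta\int v\,d\mu\Big).$$

We claim that

$$W(\theta,b)=\theta\int_0^1\varphi(be^{-\theta t})\,dt.\tag{7}$$

We may assume $\theta>0$. The expression maximized in $W$ equals

$$\theta\int_0^1\big(be^{-\theta t}\mu\{u>t\}-\mu\{v>t\}\big)\,dt,$$

which is at most the right side of (7).

For the reverse inequality put $w_i=b(e^{-\theta(i-1)/m}-e^{-\theta i/m})$ and $s_i=mw_i/\theta$ for $1\le i\le m$. Let $(U_i,V_i)$ attain $\varphi(s_i)$. The pair $u=m^{-1}\sum1_{U_i}$, $v=m^{-1}\sum1_{V_i}$ is admissible. The $w_i$ decrease, so at a point lying in exactly $j$ of the $U_i$,

$$b(1-e^{-\theta u})=w_1+\dots+w_j\ge\sum_iw_i1_{U_i}.$$

Therefore $W(\theta,b)\ge(\theta/m)\sum_i\varphi(s_i)$. By the mean value theorem this is a Riemann sum for the right side of (7). The claim follows.

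Substituting (7) in (6), with $a=be^{-\theta}$, gives

$$I(x)=\sup_{0<a\le b}\Big(\int_a^1(\varphi(s)-x)\frac{ds}s+\int_1^b(\varphi(s)-s+1-x)\frac{ds}s\Big),$$

where the integrals are oriented. The function $\varphi(s)-x$ is non-decreasing and $\varphi(s)-s+1-x$ is non-increasing. Both equal $\alpha-x\ge0$ at $s=1$. The two integrals can thus be maximized separately with $a\le1\le b$, and their suprema are the integrals of the positive parts over $(0,1)$ and $(1,\infty)$. ∎

**THEOREM 4.** *For any measurable preorder and independent observations with law $\mu$, suppose that $\varphi$ is differentiable at $1$, and put $p=\varphi'(1)$. Then $n^{1/2}(D_n^+-\mathbb ED_n^+)$ converges in distribution to the normal law with mean $0$ and variance $p(1-p)$, which may be zero.*

PROOF. Let the sets $(U,V)$ attain $\varphi(1)$. The line $s\mu(U)-\mu(V)$ supports $\varphi$ at $1$, so $\mu(U)=p$. Fix $n$, write $[j]=\{1,\dots,j\}$, and for a finite set $N$ of indices put

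$$G(N)=\max_{T\subset N}c(T),\qquad c(T)=|T|-n\mu\big(\textstyle\bigcup_{i\in T}\downarrow X_i\big).$$

By (4), $G([n])=nD_n^+$. Since $c(T)+c(T')\le c(T\cup T')+c(T\cap T')$, the same inequality holds for $G$. So the increment $G(N\cup\{i\})-G(N)$, which lies in $[0,1]$, is non-decreasing in $N$ for $i\notin N$. By exchangeability, both sequences

$$a_j=\mathbb EG([j]),\qquad b_j=\mathbb EG(\{i\le j:X_i\in U\})$$

are convex in $j$.

Clearly $b_j\le a_j$. The choice $T=\{i\le n:X_i\in U\}$ gives $b_n\ge n\mu(U)-n\mu(V)=n\alpha$. By (4), Lemma 5 and bounded convergence, $a_j/n\to\varphi(s)$ when $n\to\infty$ and $j/n\to s>0$.

Put $\Delta=G([n])-G([n-1])$ and $m=\lfloor\delta n\rfloor$, where $0<\delta<1$. Monotonicity of the increments and convexity give

$$\mathbb E\Delta\le\frac{a_{n+m}-a_n}m,\qquad\mathbb E[\Delta1_U(X_n)]\ge b_n-b_{n-1}\ge\frac{n\alpha-a_{n-m}}m.$$

On letting $n\to\infty$ and then $\delta\to0$, both fractions tend to $p$. Hence

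$$\mathbb E|\Delta-1_U(X_n)|=p+\mathbb E\Delta-2\,\mathbb E[\Delta1_U(X_n)]\to0.$$

The Efron–Stein inequality states that $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z_i)^2$ for a square-integrable function $Z$ of independent variables, whenever $Z_i$ is a function of all of them but the $i$th. It gives

$$\operatorname{Var}\Big(nD_n^+-\sum_{i\le n}1_U(X_i)\Big)\le n\,\mathbb E(\Delta-1_U(X_n))^2=o(n).$$

The central limit theorem for the binomial sum completes the proof. ∎

The hypothesis of Theorem 4 can hold only when $(*)$ fails, since $\alpha=0$ implies $\varphi(s)=(s-1)^+$.

For an example, give $E_2$ the coordinatewise order. Spread positive masses $b$, $a$ and $1-a-b$ uniformly over the segments from $(-1,-1)$ to $(0,0)$, from $(0,1)$ to $(1,0)$, and from $(1,1)$ to $(2,2)$. Then $\varphi(s)=\max(0,\ s-1,\ (a+b)s-b)$. The limit is $a$, the asymptotic variance is $(a+b)(1-a-b)$, and $I(x)=\ell(x+b,a+b)$ for $0\le x\le a$.

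We now turn to DeHardt's class. Choosing a direction on each axis gives $2^k$ coordinatewise orders on $E_k$, and a function is *monotone* if it is non-increasing for one of them. A Borel set is a *monotone graph* if, for one of these orders, it contains no two comparable points that differ in every coordinate. It is a *strictly monotone graph* if, for one of them, it contains no two distinct comparable points.

Let $F_1,\dots,F_k$ be the marginal distribution functions of $\mu$. For $t\in[0,1]^k$ define $T(x,t)$ by

$$T_i(x,t)=F_i(x_i-)+t_i\big(F_i(x_i)-F_i(x_i-)\big).$$

The *multilinear copula* $\mu^*$ is the law of $T(X,\xi)$, where $X$ has law $\mu$ and $\xi$ is independent of $X$ and uniform on $[0,1]^k$. Each $T_i(X,\xi)$ is uniform, and the quantile function $F_i^{-1}$ sends it to $X_i$ a.s. (Rüschendorf (2009)).

**THEOREM 5.** *Let $\mathscr M$ be the class of all Borel monotone functions from $E_k$ to $[0,1]$. For every $\mu$, and any observations that obey the strong law for $\mu$,*

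$$D_n\to\sup\{\mu^*(B):B\text{ is a monotone graph}\}\quad\text{a.s.}$$

PROOF. By Theorem 2 the limit is the largest of the values of $\alpha$ for the $2^k$ orders. Reflecting an axis reflects $\mu^*$ in the same coordinate. It therefore suffices to show, for the usual order $\le$, that $\alpha$ is the supremum of $\mu^*(B)$ over the monotone graphs of that order.

Let $e(A)=0$. The map $(F_1^{-1},\dots,F_k^{-1})$ preserves order and carries $\mu^*$ to $\mu$. So the inverse image $A^*$ of $A$ has $\mu^*(A^*)=\mu(A)$, and its comparable pairs form a $\mu^*\times\mu^*$-null set. Let $B$ be the support of the restriction of $\mu^*$ to $A^*$. If one point of $B$ exceeded another in every coordinate, their neighborhoods would give comparable pairs of positive measure. Thus $B$ is a monotone graph, and $\mu^*(B)\ge\mu(A)$.

Conversely let $B$ be a monotone graph for $\le$, and put $A_t=\{x:T(x,t)\in B\}$. Take independent copies $(X,\xi)$ and $(Y,\eta)$. If $X\le Y$ and $\xi\le\eta$, then $T(X,\xi)\le T(Y,\eta)$. These two points a.s. differ in every coordinate, because their marginals are uniform. Hence $R\cap(A_t\times A_{t'})$ is null for almost all pairs $t\le t'$, and for such pairs $e(A_t)\le\mu(A_t\setminus A_{t'})$. It follows that

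$$\int_{[0,1-\delta]^k}e(A_t)\,dt\le\delta^{-k}\int_{[0,\delta]^k}\int_{[0,1-\delta]^k}\mu(A_t\setminus A_{t+z})\,dt\,dz.$$

The right side tends to $0$ with $\delta$, since translation in $t$ is continuous in $L^1(\mu\times dt)$. So $e(A_t)=0$ for almost every $t$, and $\mu^*(B)=\int\mu(A_t)\,dt\le\alpha$. ∎

For instance, let $\mu$ be the law of $(\xi,1-\xi,\eta)$, with $\xi,\eta$ independent and uniform on $[0,1]$. A strictly monotone graph meets each line parallel to the third axis at most once, so it is null. Yet $\mu^*=\mu$ is carried by the monotone graph $x_1+x_2=1$, and $D_n\to1$. This shows why Wright's conditions on the marginals are needed.

For independent observations, Theorem 1 applies to DeHardt's class. By Lemma 5, $\Phi$ is then the maximum of the $2^k$ functionals $\Psi$. Above the limit, the rate function is therefore the minimum of the $2^k$ functions in Theorem 3. Below the limit it is given by the variational formula of Theorem 1; the integral formula is asserted only for $D_n^+$ and a single preorder.

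Finally let $K$ be any closed convex cone in $E_k$, and let $x\preceq y$ mean $y-x\in K$. For $z\in K$ put

$$L(z)=\{w:z\pm\varepsilon w\in K\text{ for some }\varepsilon>0\}.$$

This is the linear span of the smallest face of $K$ containing $z$. Its translates will be called *$K$-flats*. For $z,z'\in K$ we have:

(i) $L(z)\subset L(z+z')$.

(ii) $z$ is interior to $K\cap L(z)$ relative to $L(z)$, by convexity.

(iii) If $z'\in L(z)$, then $L(z')\subset L(z)$. This follows from (i) on writing $z=\varepsilon z'+(z-\varepsilon z')$.

(iv) The set $\{z\in K:\dim L(z)\ge m\}$ is a countable union of closed sets. The $j$th consists of those $z\in K$ for which $z\pm w_i/j\in K$ for some orthonormal $w_1,\dots,w_m$.

Call a Borel set $B$ *ruled* if each $x\in B$ can be assigned a $K$-flat $\Pi(x)$ through $x$, in such a way that $\mu(B\cap\Pi(x))=0$ and comparable points of $B$ receive the same flat.

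**THEOREM 6.** *Let $E_k$ be preordered by a closed convex cone, let $\mathscr M$ be the class of Borel non-increasing functions into $[0,1]$, and let the observations obey the strong law for $\mu$. Then $(*)$ holds if and only if $\mu$ vanishes on every ruled set.*

PROOF. If $B$ is ruled, then $B\cap\downarrow x\subset B\cap\Pi(x)$ for $x\in B$, so $e(B)=0$. By Theorem 2 it remains to find a ruled set of positive measure when $\alpha>0$.

Among the compact sets $A$ with $\mu(A)>0$ and $e(A)=0$, choose one that minimizes

$$m=\max\{\dim L(y-x):x,y\in A,\ x\preceq y\}.$$

Call a pair $x\preceq y$ in $A$ *full* if $\dim L(y-x)=m$. By minimality and inner regularity, every Borel subset of $A$ of positive measure contains a full pair.

By (iv), the lower members of full pairs form a $\sigma$-compact set. Its complement in $A$ contains no full pair and so is null. The same holds for the upper members. Hence the Borel set $B$ of points that are both lower and upper members has $\mu(B)=\mu(A)>0$.

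For $x\in B$ take full pairs $(a,x)$ and $(x,b)$. By (i) and the definition of $m$,

$$L(x-a)=L(b-a)=L(b-x).$$

This subspace thus depends on neither $a$ nor $b$. Call it $L_x$, and put $\Pi(x)=x+L_x$. If $x\preceq y$ in $B$, take full pairs $(a,x)$ and $(y,b)$. Then $L(b-a)$ has dimension at most $m$ and contains $L_x$, $L_y$ and $y-x$. So $\Pi(x)=\Pi(y)$.

Suppose that $\mu(A\cap\Pi(x))>0$. The support of the restriction of $\mu$ to this compact set contains a full pair $(a,b)$. By (iii) and equality of dimensions, $L(b-a)=L_x$. By (ii), every point of $\Pi(x)$ near $a$ precedes every point of $\Pi(x)$ near $b$. This gives $e(A)>0$, a contradiction. Hence $B$ is ruled. ∎

The construction resembles Sudakov's decomposition in mass transport; see Bianchini and Daneri (2018). For the orthant the $K$-flats are the coordinate flats, whose finitely many directions correspond to Wright's marginals. For other cones the direction must be allowed to vary with $x$. For example, let $K=\{x:x_3\ge(x_1^2+x_2^2)^{1/2}\}$, and let $\mu$ be normalized area on the part of its boundary where $1\le x_3\le2$. Two points of this surface are comparable only if they lie on the same generator. The surface is therefore ruled by its generators, and $D_n\to1$.
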